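# Decision Regions of modReLU Complex Networks: Exact Universality at Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The decision region of a complex-valued network with modReLU activation is a semi-algebraic set. Altunören (1) used this fact to bound the VC-dimension of such networks. We ask the converse question: which semi-algebraic sets occur, and at what depth? We prove that all of them occur, exactly and in every dimension, with nine hidden layers. When every activation bias equals $-1$, the decision regions are precisely the closed semi-algebraic sets, and ten hidden layers suffice. This holds although no modReLU network computes $\bar z$, $\Re z$ or $z^2$ on any open set. At a larger constant depth, a polynomial inequality of degree $D$ on $\mathbb C^d$ is realized with $O_d(D^{2d})$ nonzero weights, which is the optimal order. In the other direction, for $d\ge6$ the closed Euclidean ball needs at least three hidden layers and the open ball at least four.

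## 1 Introduction

The modReLU activation (2) shifts the modulus of a complex number and preserves its phase. Its approximation theory is well developed: modReLU networks are universal (10), and rates are known for smooth targets (6; 7). Their combinatorial capacity was studied by Altunören (1), who showed that their decision regions form a semi-algebraic family and deduced the VC-dimension bound $O(W^2\log W)$ for $W$ parameters.

That argument treats a decision region as an arbitrary semi-algebraic set of controlled complexity. It is natural to ask whether the regions really are arbitrary. Can a modReLU classifier cut out an ellipsoid, or the set of positive definite matrices, with no error at any point? To our knowledge this question has not been considered.

**Why the answer is not apparent.** The obvious approach is to evaluate the defining polynomials. However, the layers are complex-linear, so they cannot extract a real part, and there is no multiplication gate. Caragea et al. (6) approximate these operations, and Proposition 2 below shows that neither can be performed exactly. Approximation does not settle our question, since an arbitrarily small error can move a decision boundary. Instead, we compute each polynomial multiplied by a suitable positive function.

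**Exact representation by other networks.** ReLU networks compute exactly the continuous piecewise-linear functions (3), and Brunck et al. (5) recently proved that two hidden layers always suffice. Their decision regions are polyhedral. The optimal depth for piecewise polynomials in real networks is studied in (11). Closest in aim is the work of Mis, Lassas and de Hoop (9). They describe closed semi-algebraic sets as zero sets of networks combining polynomials and ReLUs, and represent bounded semi-algebraic functions through differential equations. Multiplication is built into their architecture.

**Contributions.**

- We determine the decision regions of modReLU networks, both for arbitrary activation biases and for the bias $-1$. In each case a depth independent of the set and of the dimension suffices (Theorem 2).
- We show that constant depth is compatible with the optimal number of weights as a function of the degree (Proposition 1).
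- We prove that two hidden layers do not suffice, even for a ball (Theorem 3).
- We show that the collapse of depth is specific to classification. For functions, every additional layer enlarges the class, regardless of width (Proposition 2).

## 2 Preliminaries

**Notation.** We identify $\mathbb C^d$ with $\mathbb R^{2d}$. Put $\operatorname{ph}(w)=w/|w|$ for $w\neq0$ and $\operatorname{ph}(0)=0$. This map is multiplicative, ignores positive factors, and equals the three-valued sign on $\mathbb R$.

**Semi-algebraic sets.** These are the finite Boolean combinations of sets $\{P>0\}$, with $P$ a real polynomial. By the Tarski–Seidenberg theorem, the class is stable under first-order definitions, in particular under closures and semi-algebraic images (4). We also need the following result.

**Theorem 1 (Finiteness theorem (4, Theorem 2.7.2))** *Every open semi-algebraic subset of $\mathbb R^m$ is a finite union of sets $\{g_1>0,\dots,g_k>0\}$, where the $g_j$ are real polynomials.*

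**Complex-valued networks and modReLU.** We use the model of (1). For $\beta\in\mathbb R$ let
$$\sigma(w;\beta)=\max(|w|+\beta,0)\operatorname{ph}(w).$$
A network alternates complex-affine maps with hidden layers of such units, each with its own $\beta$, and ends with a complex-affine output. A network with $k$ hidden layers has depth $k+1$. Hidden layers add under composition. If the network computes $F:\mathbb C^d\to\mathbb C$, its *decision region* is $\{\Re F\ge0\}$. Its *size* is the number of units plus the number of nonzero weights.

We call a network *standard* if every $\beta$ equals $-1$, as in (6). Standard networks are continuous. We will use the identities
$$\operatorname{ph}(w)=\sigma(w;1)-\sigma(w;0),\tag{1}$$
$$\psi(w):=\sigma(w;-1)-2\sigma(w/2;-1)=\min\{1,\max(|w|-1,0)\}\operatorname{ph}(w),\tag{2}$$
$$|y|=\sigma(1+y;-1)+\sigma(1-y;-1)\qquad(-1\le y\le1).\tag{3}$$
Variants of the last two appear in (6).

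## 3 Depth upper bound

**Proof strategy.** We first embed $\mathbb C^d$ in a real cube by recording the directions from a few base points. On the cube, we compute reciprocals $t_j$ of positive polynomials, chosen so that the polynomials of interest are linear combinations of the $1/t_j$. We then clear all these denominators at once. The common multiplier is a mixed finite difference with steps $t_j$. Dividing it by one step produces only first-order divided differences, which are computable at constant depth. A last layer handles the Boolean structure.

**Theorem 2 (Decision regions of modReLU networks)** *Let $d\ge1$ and $S\subseteq\mathbb C^d$.*

*(a) $S$ is the decision region of a modReLU network if and only if it is semi-algebraic. In that case a network with nine hidden layers computes its indicator function.*

*(b) $S$ is the decision region of a standard network if and only if it is closed and semi-algebraic. In that case ten hidden layers suffice.*

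### 3.1 Positive multiples of polynomials

Fix a compact set $X\subset\mathbb R^m\subset\mathbb C^m$. Let $\mathcal B_k$ consist of the restrictions to $X$ of standard networks with $k$ hidden layers. It is a complex vector space containing the constants. For $f\in\mathcal B_k$ and large $A>0$, Eq. (2) gives
$$f=\sigma(f+A;-1)+\psi(f+A)-A,$$
so $\mathcal B_k\subseteq\mathcal B_{k+1}$. If $f$ has no zeros, then also $\operatorname{ph}f=\psi(Af)\in\mathcal B_{k+1}$.

**Lemma 1 (Exact rational operations)**

*(a) If $|v|=1$ and $v,\bar v\in\mathcal B_k$, then $v^n\in\mathcal B_{k+2}$ for every $n\in\mathbb Z$.*

*(b) If $y\in\mathcal B_k$ is real-valued and $n\geq1$, then $1/(1+y^{2n})\in\mathcal B_{k+2}$.*

*(c) If $a,b\in\mathcal B_k$ are real-valued, then $1/((1-ia)(1-ib))\in\mathcal B_{k+4}$.*

**Proof.** (a) Let $c\in\mathbb C$ with $|c|\notin\{0,1\}$. We have $v-2c+c^2\bar v=\bar v(v-c)^2$ and $|v-c|^2=\bar v(v-c)(1-\bar cv)$. Hence
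$$\operatorname{ph}(v-2c+c^2\bar v)=\frac{v-c}{1-\bar cv}.$$
The right side is a Möbius function with pole $1/\bar c$. Partial fractions now give the following fact.

($*$) If a rational function $\rho$ is finite at $0$, at $\infty$ and on the unit circle, and has only simple poles, then $\rho(v)\in\mathcal B_{k+1}$.

For $n\ne0$ this applies to $\rho(v)=v^n/(3+v^n+v^{-n})$. The denominator is positive on the unit circle, so $v^n=\operatorname{ph}\rho(v)\in\mathcal B_{k+2}$.

(b) Both $v=\operatorname{ph}(1+iy)$ and $\bar v=\operatorname{ph}(1-iy)$ lie in $\mathcal B_{k+1}$. Since $v^2=(1+iy)/(1-iy)$, fact ($*$) gives
$$\frac1{y-2i}=\frac{i(1+v^2)}{1+3v^2}\in\mathcal B_{k+2}.$$
A real affine change of $y$ yields $1/(y-\zeta)\in\mathcal B_{k+2}$ for every non-real $\zeta$. The roots of $1+y^{2n}$ are simple and non-real, so partial fractions finish the proof.

(c) The functions $p=\operatorname{ph}(1+ia)$ and $q=\operatorname{ph}(1+ib)$ have positive real parts. Thus $v=\operatorname{ph}(p+q)$ and its conjugate lie in $\mathcal B_{k+2}$, and $v^2=(p+q)/(\bar p+\bar q)=pq$. By (a),
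$$\frac1{(1-ia)(1-ib)}=\frac{1+p^2}2\cdot\frac{1+q^2}2=\frac{1+p^2+q^2+v^4}4\in\mathcal B_{k+4}.\qquad\square$$

Alternating sums over a cube are a known way of *approximating* products; see (8). In the next lemma such a sum is used exactly, and only its sign needs to be controlled.

**Lemma 2 (Common positive multiplier)** *For any real polynomials $P_1,\dots,P_s$ on $\mathbb R^m$ there is a function $\mu>0$ on $X$ such that $\mu P_1,\dots,\mu P_s\in\mathcal B_6$.*

**Proof.** Choose $n\ge1$ with $2n\ge\max_i\deg P_i$. The $2n$-th powers of real affine functions span the polynomials of degree at most $2n$. Allowing the zero function, we can therefore write every $P_i$ as a linear combination of
$$q_j=1+\ell_j^{2n},\qquad j=1,\dots,M,$$
with $\ell_j$ real affine. By repeating terms, assume that $4$ divides $M$.

Let $\phi(T)=1/(1+T^2)$. Then $\phi^{(M)}(0)=M!$, so $\phi^{(M)}>0$ on $[0,M\varepsilon]$ for some $\varepsilon>0$. Put $t_j=\varepsilon/q_j\in(0,\varepsilon]$ and $T_I=\sum_{j\in I}t_j$. These functions lie in $\mathcal B_2$ by Lemma 1(b). Define
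$$\mu=\sum_{I\subseteq\{1,\dots,M\}}(-1)^{M-|I|}\phi(T_I)=\int_0^{t_1}\!\!\cdots\!\int_0^{t_M}\phi^{(M)}(\tau_1+\dots+\tau_M)\,d\tau>0 .$$
Pairing $I$ with $I\cup\{j\}$ gives
$$\mu q_j=\varepsilon\sum_{I\not\ni j}(-1)^{M-1-|I|}\,\frac{\phi(T_I+t_j)-\phi(T_I)}{t_j}.$$
For real $a\ne b$,
$$\frac{\phi(b)-\phi(a)}{b-a}=\frac i2\left(\frac1{(1-ia)(1-ib)}-\frac1{(1+ia)(1+ib)}\right).$$
Take $a=T_I$ and $b=T_I+t_j$. Lemma 1(c), applied to $(a,b)$ and $(-a,-b)$, shows that each summand lies in $\mathcal B_6$. Hence so does each $\mu q_j$, and so does each $\mu P_i$. □

### 3.2 Proof of the depth bound

It remains to pass from complex inputs to real coordinates.

**Lemma 3 (Real coordinates)**

*(a) A network with two hidden layers computes an injection $\Phi:\mathbb C^d\to[1,3]^{6d}$. Its image splits into finitely many semi-algebraic pieces, on each of which the inverse is rational with nonvanishing denominators.*

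*(b) A standard network with three hidden layers computes a map $\Phi^-:\mathbb C^d\to[1,3]^{24d}$ that is a homeomorphism onto its image.*

**Proof.** We work coordinatewise, so let $d=1$. Put $\eta(u)=2\operatorname{ph}(u+2)-\operatorname{ph}(2u+1)$. If $|u|=1$, then $|2u+1|=|u+2|$, and so
$$\eta(u)=\frac3{|u+2|}=\frac3{\sqrt{5+4\Re u}}\in[1,3].$$
Thus a unimodular $u$ is a rational function of the real pair $H(u)=(\eta(u),\eta(-iu))$. Also $H(0)=(1,1)$, a value that $H$ does not take on the unit circle.

We recover points by triangulation. Given three non-collinear base points $p$ and any $z$, two of the vectors $z-p$ are independent over $\mathbb R$. Whenever $w,w'$ are independent real multiples of $z-p,z-p'$, the point $z$ is the intersection of the lines $p+\mathbb Rw$ and $p'+\mathbb Rw'$. It is therefore rational in the real coordinates of $w,w'$, with denominator $\det(w,w')$.

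For (a), take $\Phi(z)=(H(\operatorname{ph}(z-p)))_{p\in\{0,1,i\}}$. The pieces are obtained by selecting the first independent pair.

For (b), let $w_p=\psi(z-p)$ for $p\in\{0,3,3i,3+3i\}$. Let $\Phi^-$ list the pairs $H(\operatorname{ph}(w_p-q))$ for $q\in\{2,3,2i\}$. Every argument of $\operatorname{ph}$ here, including those inside $H$, has modulus at least $1$. So each $\operatorname{ph}$ can be replaced by $\psi(2\,\cdot)$, and the network is standard.

Triangulation recovers each $w_p$. At most one $w_p$ vanishes, and the others are positive multiples of $z-p$, so a second triangulation recovers $z$. Independence is an open condition, so the inverse is locally given by a single rational formula and is continuous. □

**Proof of Theorem 2.** Decision regions are semi-algebraic (1, Lemma 1), and those of standard networks are closed by continuity. We prove the converses.

(a) The real span of the functions $\operatorname{ph}P$, with $P$ a real polynomial, is an algebra. It contains the constants and
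$$\mathbf 1_{\{P>0\}}=\tfrac12\big(\operatorname{ph}P+\operatorname{ph}(P^2)\big),$$
so it contains every semi-algebraic indicator. Write $\mathbf 1_{\Phi(S)}=\sum_ic_i\operatorname{ph}P_i$, and take $\mu$ from Lemma 2 on the cube. Since $\Phi$ is injective,
$$\mathbf 1_S=\sum_ic_i\operatorname{ph}(\mu P_i)\circ\Phi .$$
By Eq. (1), this uses $2+6+1=9$ hidden layers. The decision region of $\mathbf 1_S-1$ is $S$.

(b) Let $C$ be the closure of $\Phi^-(S)$. Since $S$ is closed, Lemma 3(b) gives $(\Phi^-)^{-1}(C)=S$. By Theorem 1, the complement of $C$ has the form $\bigcup_i\bigcap_j\{g_{ij}>0\}$. Thus
$$G=\sum_i\prod_j\max(g_{ij},0)$$
is nonnegative and vanishes exactly on $C$.

The real span of the functions $|P|$ is an algebra. It contains every polynomial, because $4P=|(P+1)^2|-|(P-1)^2|$, and hence every $\max(P,0)$. So $G=\sum_ic_i|P_i|$ for suitable polynomials $P_i$. With $\mu$ from Lemma 2 we have $\mu G=\sum_ic_i|\mu P_i|$. After rescaling, Eq. (3) computes these absolute values in one layer. The function $-(\mu G)\circ\Phi^-$ has decision region $S$ and uses $3+6+1=10$ hidden layers. □

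The networks just constructed are very wide. Using Lemma 2 only for polynomials of bounded degree removes this cost in fixed dimension.

**Proposition 1 (Optimal size at constant depth)** *Suppose that membership in $S\subseteq\mathbb C^d$ is determined by the signs of $s$ real polynomials of degree at most $D$, where $D\ge1$. Then $S$ is the decision region of a network with twenty hidden layers and size at most $C(d,s)D^{2d}$. Conversely, some set $\{P\ge0\}$ with $\deg P\le D$ requires size at least $\frac13\big(\binom{D+2d}{2d}-1\big)$, at any depth.*

**Proof.** Let $x_1,\dots,x_{2d}$ be the real coordinates and put $e_j=\operatorname{ph}(1+ix_j)$. On each piece $Y$ from Lemma 3(a), write $x_j=A_Y/B_Y$ with real polynomials $A_Y,B_Y$. Then
$$e_j=\sum_Y\big(\mathbf 1_Y\operatorname{ph}(B_Y^2+iA_YB_Y)\big)\circ\Phi .$$
Expanding the indicators as above makes this a linear combination of phases of complex polynomials in $\Phi$. Apply Lemma 2 to their real and imaginary parts. This computes all $e_j$ and $\bar e_j$ with nine hidden layers and size $O_d(1)$.

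Two further layers compute all $e_j^n$ with $|n|\le D$. By the proof of Lemma 1(a), they have size $O_d(D^2)$, and each power is a combination of at most two units. Next, Lemma 2 followed by $\operatorname{ph}$ gives a fixed network with seven hidden layers that multiplies $2d$ unimodular numbers, given their real and imaginary parts. With $(2D+1)^{2d}$ copies we obtain all monomials $\prod_je_j^{n_j}$, $|n_j|\le D$, at layer 18.

Since $\Re e_j>0$ and $\Im e_j=x_j\Re e_j$, every $P$ of degree at most $D$ has the positive multiple $P\prod_j(\Re e_j)^D$ in the span of these monomials. Layer 19 therefore computes the $s$ signs $\xi_1,\dots,\xi_s$. The number $y=\sum_i3^i\xi_i$ determines them. Every function on the finite range of $y$ is a linear combination of functions $\operatorname{ph}(y-c)$, which layer 20 supplies.

For the converse, the irreducible polynomials taking both signs contain an open ball $U$ in the space of polynomials of degree at most $D$. For $P\in U$, the boundary of $\{P\ge0\}$ has dimension $2d-1$ and so determines $P$ up to a scalar. Networks of size at most $N$ form finitely many families, each with at most $3N$ real parameters $\theta$. The pairs $(\theta,P)$ for which $P\in U$ and $\theta$ has decision region $\{P\ge0\}$ thus form a semi-algebraic set of dimension at most $3N+1$. If it projects onto $U$, then $3N+1\ge\binom{D+2d}{2d}$. □

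### 3.3 Lower bounds and comparison

**Theorem 3 (Depth needed for a ball)** *Let $d\ge6$. The closed unit ball of $\mathbb C^d$ is not the decision region of any modReLU network with at most two hidden layers. The open unit ball is not the decision region of any such network with at most three hidden layers.*

We will show that an analytic branch of a network with two hidden layers cannot vanish on a piece of the sphere without vanishing identically. For this we treat $z$ and $w=\bar z$ as separate variables.

**First-layer expressions.** For $n\ge2$ and $R\in\mathbb R$, let $K_{n,R}=\mathbb C(z_1,\dots,z_n,w_2,\dots,w_n)$, with $w_1$ defined by $\sum_iz_iw_i=R$. This is the function field of an irreducible quadric. Assume $n\ge3$ and write $K=K_{n,R}$. For an affine function $\ell(z)$, let $\bar\ell$ be the affine function of $w$ with conjugate coefficients.

Fix pairwise non-proportional affine functions $\ell_1,\dots,\ell_m$ whose linear parts have norm one. Put
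$$r_j=\sqrt{\ell_j\bar\ell_j},\qquad u_j=\ell_j/r_j,\qquad E=K(r_1,\dots,r_m).$$
A *first-layer expression* and its conjugate are
$$f=\lambda+\sum_jc_ju_j,\qquad\bar f=\bar\lambda+\sum_j\bar c_ju_j^{-1},$$
where $\lambda$ is affine in $z$ and $c_j\in\mathbb C$. The *support* of $f$ is $\{j:c_j\ne0\}$. We call $f$ a *monomial* if it is constant or a multiple of one $u_j$.

**Expansions.** Fix $j$. After a unitary change of coordinates, $\ell_j=z_n-\zeta$. Let $\Omega$ be an algebraic closure of $K_{n-1,R-|\zeta|^2}$. The substitution
$$z_n=\zeta+ru,\qquad w_n=\bar\zeta+r/u,$$
with the other free generators unchanged, embeds $K$ in the Laurent series field $\Omega(u)((r))$.

For $k\ne j$, the restriction $\ell_k'$ of $\ell_k$ to $\{\ell_j=0\}$ is nonzero. So $\ell_k\bar\ell_k$ becomes a polynomial in $ru$ and $r/u$ with nonzero constant term, and it has two square roots in $\Omega[[ru,r/u]]$. An *expansion at $j$* is an extension of the embedding to $E$ that sends $r_j$ to $r$.

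For a nonzero series with leading term $r^ah(u)$, define
$$\chi=a+\operatorname{ord}_{u=0}h\pmod 2.$$
This is a homomorphism to $\mathbb Z/2$. It vanishes on squares and on series invariant under $(r,u)\mapsto(-r,-u)$. In particular, it vanishes on the image of $K(r_k:k\ne j)^\times$.

**Lemma 4**

*(a) The $2^m$ products of distinct $r_j$ form a basis of $E$ over $K$. Every choice of signs for the $r_k$, $k\ne j$, gives an expansion at $j$.*

*(b) If $f+\bar f=0$, then $f$ has empty support.*

*(c) If $f,g$ are first-layer expressions and $f\bar g$ is a nonzero constant, then $f$ is a monomial.*

**Proof.** (a) The embedding of $K$ has some extension to $E$, since all the defining quadratics split in the target. This extension sends $r_j$ to $\pm r$, which has $\chi=1$. Hence $r_j\notin K(r_k:k\ne j)$ for every $j$. Thus $[E:K]=2^m$, and both claims follow. In particular, $u_j^2$ and $u_j^2/u_k^2$ for $k\ne j$ are nonconstant.

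(b) The component along $r_j$ gives $c_ju_j+\bar c_j/u_j=0$, so $c_j=0$.

(c) Write $g=\nu+\sum_jb_ju_j$. For $j\ne k$, the component along $r_jr_k$ gives
$$c_j\bar b_k\,u_j/u_k+c_k\bar b_j\,u_k/u_j=0,$$
so $c_j\bar b_k=0$. Moreover $f\in K$ if and only if $\bar g\in K$. Hence $f=\lambda+cu_j$ and $g=\nu+bu_j$, with $b,c$ both zero or both nonzero.

The component in $K$ shows that $\lambda\bar\nu$ is constant on the quadric. Its bilinear part has rank at most one, whereas that of the quadric has rank $n$. So $\lambda(z)\bar\nu(w)$ is a constant polynomial. If $b=c=0$, this constant is nonzero and $\lambda$ is constant.

Otherwise, the component along $r_j$ gives $\bar b\lambda+c\bar\nu u_j^2=0$. If $\lambda\ne0$, then $\nu\ne0$, so both are constant, and so is $u_j^2$. This is impossible, and hence $f=cu_j$. □

Under an expansion at $j$,
$$f=c_ju+f'+O(r),\qquad\bar f=\bar c_ju^{-1}+\overline{f'}+O(r).\tag{4}$$
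Here $f'$ is a first-layer expression on the smaller quadric. It is obtained by restricting the other terms with the chosen signs, merging proportional $\ell_k'$, and absorbing constant terms into the affine part. Reversing the sign of $r_k$ changes $f'$ whenever $c_k\ne0$. For $f\neq0$, Eq. (4) and the properties of $\chi$ give
$$\chi(f\bar f)=1\iff c_j\ne0\ \text{ and }\ f'\ne0.\tag{5}$$

Now take $n=d\ge6$ and $R=1$. Let $B$ be a small open ball centered on the unit sphere, on which no $\ell_j$ vanishes, and let $\Sigma$ be the part of the sphere in $B$. Substituting $w=\bar z$ and $r_j=|\ell_j|$ turns first-layer expressions into real-analytic functions on $B$. Since $\Sigma$ is Zariski dense in the quadric, Lemma 4(a) shows that this substitution embeds $E$ in the fraction field of the real-analytic functions $\Sigma\to\mathbb C$.

**Lemma 5 (Rigidity)** *Let $f_0,\dots,f_N$ be first-layer expressions, with $f_1,\dots,f_N$ nowhere zero on $B$, and let $a_i\in\mathbb C$. If*
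$$\Re\Big(f_0+\sum_{i=1}^Na_i\operatorname{ph}f_i\Big)$$
*vanishes on $\Sigma$, then it vanishes on $B$.*

**Proof.** Enlarging the list of $\ell_j$, we absorb the phases of affine $f_i$ into $f_0$. Call $f$ *radial at $j$* if $f=a\ell_j+cu_j=u_j(ar_j+c)$. If $a=0$ or $c/a$ is real, its phase is a constant multiple of $u_j$, and we absorb that too. The remaining radial expressions have the form $au_j(r_j+\gamma)$ with $\gamma\notin\mathbb R$.

On $\Sigma$, the term $\Re(a_i\operatorname{ph}f_i)$ lies in $E\sqrt{f_i\bar f_i}$. Group the terms by the class of $f_i\bar f_i$ in $E^\times/E^{\times2}$, placing $\Re f_0$ in the trivial class. By Kummer theory, square roots from distinct classes are linearly independent over $E$. So the sum of each group vanishes on $\Sigma$.

We show that each such sum vanishes on $B$. This is immediate if the sum depends on at most $d-1$ complex linear forms, because it is analytic and the projection of $\Sigma$ to $\mathbb C^{d-1}$ has interior points.

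*Step 1: supports.* If $f$ is radial, Eq. (5) gives $\chi(f\bar f)=0$ in every expansion. Suppose that $f$ is not radial and $c_j\neq0$. Then some expansion at $j$ has $f'\ne0$. Indeed, either another $c_k$ is nonzero and its sign can be reversed, or $f=\lambda+c_ju_j$ with $\lambda$ not a multiple of $\ell_j$. By Eq. (5), the class of a non-radial $f_i$ is therefore nontrivial, and all its members are non-radial with the same support.

*Step 2: radial classes and the trivial class.* Let $f=au_j(r_j+\gamma)$. In the coordinates used for expansions at $j$,
$$K(r_j)=\mathbb C(z_1,\dots,z_{d-1},w_2,\dots,w_{d-1},u)(r).$$
Consider the valuation at $r=-\gamma$. For $k\ne j$ write $\ell_k=\ell_k'+b\ell_j$. The value of $r_k^2$ at $r=-\gamma$ is
$$(\ell_k'-b\gamma u)(\bar\ell_k'-\bar b\gamma/u).$$
This is not a complex constant: it depends on $u$ if $\ell_k'$ is constant, and on one of $w_2,\dots,w_{d-1}$ otherwise. So the valuation extends to $E$ without ramification, and each $r_k+\delta$ with $k\ne j$ and $\delta\in\mathbb C$ has valuation zero.

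On the other hand, $f\bar f=|a|^2(r+\gamma)(r+\bar\gamma)$ has valuation one. The class of $f$ is thus nontrivial, and all its members are radial at the same $j$. Their sum depends only on $\ell_j$, so it vanishes on $B$.

It follows that the trivial class contains only $\Re f_0$. By Lemma 4(b), $f_0$ is affine. Since $\Sigma$ lies in no real hyperplane, $\Re f_0$ vanishes on $B$.

*Step 3: non-radial classes.* Fix a member $f=\lambda+\sum_{j\in J}c_ju_j$ of such a class, with support $J$. Let $g=\nu+\sum_{j\in J}b_ju_j$ be any member. Then $f\bar fg\bar g$ is a square in $E$. By Eq. (4), in any expansion at $j\in J$ the polynomial
$$(c_ju+f')(\bar c_j+\overline{f'}u)(b_ju+g')(\bar b_j+\overline{g'}u)$$
is a square in $\Omega(u)$. The root of its third factor must be a root of another factor. Hence $c_jg'=b_jf'$, or $g'\overline{f'}=b_j\bar c_j$, or $g'\overline{g'}=|b_j|^2$. Applying Lemma 4(c) to the smaller quadric, we conclude that
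$$c_jg'=b_jf'\quad\text{or}\quad g'\text{ is a monomial}.\tag{6}$$

In either case, the linear part of $\nu$ lies in the span of the linear parts of $\lambda$ and $\ell_j$. If the linear parts of the $\ell_j$, $j\in J$, span a space of dimension at most $d-2$, the whole class therefore depends on at most $d-1$ linear forms, and we are done.

Otherwise that dimension is at least five. For any $j\in J$ we can then find four indices $k\in J$ whose restrictions $\ell_k'$ have independent linear parts. Choose an expansion at $j$ uniformly at random, and condition on all signs except these four. Each of the four corresponding coefficients of $g'$ depends only on its own sign, and vanishes for at most one value of it. If $g'$ is a monomial, at least three of them vanish, which has probability at most $5/16$.

By Eq. (6), $c_jg'=b_jf'$ holds with probability greater than $1/2$. If $c_jb_k\ne b_jc_k$ for some $k$, reversing the sign of $r_k$ would change $c_jg'-b_jf'$, and this probability would be at most $1/2$. Thus $b_k=\kappa c_k$ for all $k$, with one constant $\kappa$. The function $g-\kappa f$ is affine and vanishes on each of the distinct hyperplanes $\{\ell_j=0\}$, $j\in J$. Hence $g=\kappa f$.

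The sum of the class is consequently $\Re(af)/|f|$ for a constant $a$. It vanishes on $\Sigma$, so Lemma 4(b) gives $a=0$. □

**Proof of Theorem 3.** Shallower networks can be padded with units having $\beta=0$. We first choose $B$ so that each unit in the first two hidden layers is given by a single formula. Treat the units in order, moving the center $p$ within $\Sigma$ and shrinking $B$ each time.

The pre-activation $f$ of the current unit is a first-layer expression on $B$. If $|f|$ is constant on $\Sigma$, Lemma 4 shows that $f$ is a monomial, possibly zero. Then $|f|$ is constant on $B$, and the output is a constant multiple of $f$. Otherwise we can arrange that $|f(p)|\notin\{0,-\beta\}$. On a smaller ball, $f$ has no zeros and the output is either $0$ or $f+\beta\operatorname{ph}f$. In the end, every affine combination of second-layer outputs has the form $f_0+\sum_ia_i\operatorname{ph}f_i$ required by Lemma 5.

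Suppose that $F$ has two hidden layers and its decision region is the closed unit ball. Since $\Re F$ is continuous on $B$, it vanishes on $\Sigma$. By Lemma 5 it vanishes on $B$. This contradicts $\Re F<0$ outside the unit ball.

Now let $F$ have three hidden layers. Apply Lemma 5 to the real and imaginary parts of each third-layer pre-activation. Such a pre-activation either vanishes on $B$ or is nonzero on a dense open subset of $\Sigma$. Choose $p\in\Sigma$ at which all those of the second kind are nonzero. Since $\sigma(\cdot;\beta)$ is continuous away from $0$, the function $F$ is continuous at $p$. If the decision region contains the open unit ball, it therefore also contains $p$. □

Finally, Theorem 2 has no counterpart for the functions themselves.

**Proposition 2 (Limits on exact computation)**

*(a) If a modReLU network agrees with a polynomial in $z,\bar z$ on a nonempty open set, that polynomial is complex-affine.*

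*(b) For $k\ge1$, the function $\omega_k(z)=\exp(i2^{-k}\arg z)$ on $\{\Re z>0\}$ is computed with $k+1$ hidden layers. On no nonempty open subset is it computed with $k$.*

**Proof.** Every nonempty open set contains a ball on which each unit either outputs $0$, or has a nowhere-zero pre-activation $f$ and outputs $f+\beta\operatorname{ph}f$. There the network equals $\lambda+\sum_ic_i\operatorname{ph}f_i$, with $\lambda$ complex-affine. Each $f_i$ has the same form, with phases from earlier layers.

Restrict to a real-analytic path $\mathbb R\to\mathbb C^d$ through this ball. If the germ of $f_i$ extends analytically to $\mathbb R$, so does $f_i/\bar f_i$, because real zeros of $f_i$ and $\bar f_i$ have equal orders. This quotient is unimodular, and one of its analytic square roots extends $\operatorname{ph}f_i$. By induction, all the phases extend to unimodular analytic functions on $\mathbb R$. If the extension of $f_i$ has period $T$, that of $\operatorname{ph}f_i$ has period $2T$.

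For (a), use the real lines through the center of the ball. The polynomial minus $\lambda$ is bounded on each of them, so it is constant.

For (b), use a circle $t\mapsto z_0e^{it}$ avoiding the zeros of the nonzero first-layer pre-activations. First-layer phases have period $2\pi$, so a network with $k$ hidden layers extends with period $2^k\pi$. The extension of $\omega_k$ changes sign under this shift. For the upper bound, use $\omega_0=\operatorname{ph}z$ and $\omega_{j+1}=\operatorname{ph}(1+\omega_j)$. □

## 4 Discussion and related work

Semi-algebraicity, the property used in (1), is the only restriction on a modReLU decision region when the width is unrestricted. Positive activation biases make modReLU discontinuous at the origin, and the regions they add are exactly the semi-algebraic sets that are not closed.

**Other activations and decision rules.** Theorem 2 applies to every classifier built from semi-algebraic operations. Examples include networks with split ReLU, zReLU or cardioid activations, and the rules suggested in (1) that threshold the modulus or phase of the output. Each such classifier, whatever its depth, agrees everywhere with a modReLU classifier having nine hidden layers.

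**Relation to depth results for real networks.** For ReLU, both functions and decision regions collapse to two hidden layers (5). For modReLU the two notions separate. The hierarchy of functions is strict at every level, whereas the hierarchy of decision regions collapses, though not to two hidden layers.

**Limitations and outlook.** We have not determined the exact level of this collapse. The least number of hidden layers that suffices in all dimensions lies between 4 and 9 for arbitrary biases, and between 3 and 10 for standard networks. The constant in Proposition 1 grows very rapidly with $d$. It would be interesting to know whether the unit ball of $\mathbb C^d$ can be realized at constant depth with size polynomial in $d$. The constructions also rely on exact cancellation, and we make no claim about rounding or training.

**Reproducibility Statement.** All new results are proved above from the cited facts and standard algebra. No computation or data is involved.

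**Broader Impact Statement.** The results concern the expressive power of a mathematical model, and we foresee no direct societal effect.

## References

1. M. Altunören. Combinatorial capacity of modReLU complex networks: VC-dimension bounds and lower limits. OpenReview, forum jfeJnfST36.
2. M. Arjovsky, A. Shah and Y. Bengio. Unitary evolution recurrent neural networks. ICML, 2016.
3. R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.
4. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
5. F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
6. A. Caragea, D. G. Lee, J. Maly, G. Pfander and F. Voigtlaender. Quantitative approximation results for complex-valued neural networks. arXiv:2102.13092, 2021.
7. P. Geuchen and F. Voigtlaender. Optimal approximation using complex-valued neural networks. NeurIPS, 2023.
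8. H. W. Lin, M. Tegmark and D. Rolnick. Why does deep and cheap learning work so well? *Journal of Statistical Physics* 168, 2017.
9. S. D. Mis, M. Lassas and M. V. de Hoop. Semialgebraic neural networks: from roots to representations. arXiv:2501.01564, 2025.
10. F. Voigtlaender. The universal approximation theorem for complex-valued neural networks. arXiv:2012.03351, 2020.
11. Exact neural representation of piecewise polynomials: optimal depth and function spaces. arXiv:2612.12557, 2026.
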